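# Spare Hourglasses and the Complexity of the Hourglass Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what a spare hourglass is worth when a given period must be measured. Capacities and periods are integers written in binary, and flips are allowed at the start and whenever some hourglass runs out. If one hourglass is spare, for instance a duplicate, we show that the periods measurable without preparation form the Arf closure of the capacities. The least total time is then computable in polynomial time. With just two hourglasses, meeting a deadline is NP-complete, and both the least total time and the least number of flips are NP-hard to approximate within some fixed power of the larger capacity. With any three or more, the least total time can be approximated within a factor of 5. Deciding whether preparation is needed takes polynomial time for two hourglasses, and is NP-hard under randomized reductions for three.

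## 1 Introduction

The clocks of a timed automaton, as defined by Alur and Dill [3], only run forwards. Osada, French, Reynolds and Smallbone [12] introduce bounded clocks that can be flipped like hourglasses, and give a region construction for two such clocks. Their motivation is the *hourglass problem* of measuring a period with given hourglasses. They name two objectives, the total time and the number of flips, and work through one example. Informal accounts of the puzzle appear in [6, 17]. We know of no earlier result on the complexity of either objective. (The Hour-Glass puzzle studied by Petersen [13] is unrelated.)

The closest complexity results concern other measuring problems. If only empty hourglasses may be flipped, the reachable times are the non-negative integer combinations of the capacities. Recognizing these is NP-complete [10]. Shieh and Tsai [15] show that minimizing the number of steps in the water jug problem is NP-hard. Both results use an unbounded number of vessels.

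We ask a question that is particular to hourglasses: **what is gained by owning a second copy of one of them?** The copy brings no new capacity, but it can record an interval and play it back. We obtain the following results.

| Hourglasses | Least total time | Can the period start at time 0? |
|---|---|---|
| any number, one of them spare | polynomial time | polynomial time |
| two, with capacities $a<b$ | NP-complete, and NP-hard within a factor $b^\varepsilon$ | polynomial time |
| three | NP-hard under randomized reductions, but approximable within a factor 5 | NP-hard under randomized reductions |

The first row holds because the puzzle computes the closure that Arf [4] introduced for singularities of curves. The hardness in the second row comes from the quadratic congruences of Manders and Adleman [11].

For an example, take the 7- and 11-minute hourglasses of [12], and an egg that needs 16 minutes. The best solution takes 23 minutes, because the egg cannot go in before minute 7. With a second 7-minute hourglass, we can make sand run out at minutes $7,11,14,15,16,\dots$, and the egg can go in at once.

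## 2 Applications

Osada et al. interpret an hourglass as a silo that fills and empties at the same rate, and whose level is known only at its bounds. Our results have two consequences for such models.

- A duplicate silo can save a great deal of time. For odd $a\ge3$, measuring one time unit with capacities $a$ and $a+2$ takes total time $a(a+1)/2$ (by Lemma 12). With a duplicate it takes $2a$ (by Theorem 9).
- Optimal scheduling is hard even without a control structure. The hard instances of Theorem 21 consist only of two capacities and a period.

## 3 The Hourglass Problem

### 3.1 Preliminaries

All input integers are written in binary. We write $\langle x,y\rangle$ for the set of non-negative integer combinations of $x$ and $y$. Sums of sets are taken elementwise.

**Definition 1.** A set $S\subseteq\mathbb N$ containing $0$ is *Arf* if $x+y-z\in S$ whenever $x,y,z\in S$ and $x,y\ge z$. For a finite non-empty set $A$ of positive integers, $\mathrm{Arf}(A)$ is the least Arf set containing $A$.

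Arf sets are closed under addition. Also, since $x+y-z\ge\max(x,y)$, for all $g,R\in\mathbb N$,

$$g\mathbb N\cup\{R+1,R+2,\dots\}\ \text{ is Arf.}\tag{1}$$

With $e=\min A$, let $A'=\{e\}\cup\{x-e: x\in A,\ x>e\}$. The recursion below is classical [4, 14]. We include a proof, with the bounds that we need.

**Lemma 2.** Let $e=\min A$ and $g=\gcd A$.

1. $\mathrm{Arf}(A)=\{0\}\cup(e+\mathrm{Arf}(A'))$.
2. Iterating $A\mapsto A'$ reaches $\{g\}$, and the minima subtracted on the way total at most $\min A+\max A-2g$.
3. $\mathrm{Arf}(A)$ is a union of $O(1+\log e)$ arithmetic progressions, computable in polynomial time.

*Proof.* (1) If $S$ is Arf and $t\in S$, then $S_t=\{x-t:x\in S,\ x\ge t\}$ is Arf. As $\mathrm{Arf}(A)_e$ contains $A'$, it contains $\mathrm{Arf}(A')$. Conversely, the right-hand side contains $A$ and is Arf. The case $z>0$ of the definition is immediate, and the case $z=0$ follows from $e\in A'$.

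(2) The gcd is preserved. If $|A|\ge2$, then $A'$ contains $e$ and $\max A-e$, and the larger of these is $\max A'$. So the sum of the minimum and the maximum drops by at least $e$.

(3) If $e=g$, the closure is $e\mathbb N$. Otherwise let $x$ be the least element of $A$ not divisible by $e$. The next $\lfloor x/e\rfloor$ iterations all subtract $e$, so they contribute one progression and can be performed as one batch. They leave a set containing $e$, with minimum $e'=x\bmod e$. If $e'>e/2$, the following batch leaves a minimum of at most $e-e'$. Hence every two batches halve the minimum. ∎

### 3.2 Plays

We are given $n\ge2$ hourglasses with positive integer capacities $c_1\le\dots\le c_n$.

**Definition 3.** A *state* gives the amount $u_i\in[0,c_i]$ in each upper bulb, the lower bulb holding $c_i-u_i$. An hourglass is *empty* if $u_i=0$ and *full* if $u_i=c_i$. A *flip* is the update $u_i:=c_i-u_i$.

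A *move* flips a set of hourglasses, leaving at least one non-empty. It then waits for the least positive upper amount $\delta$, so that each $u_i$ becomes $\max(u_i-\delta,0)$.

A *play* is a finite sequence of moves, starting at time $0$ with all hourglasses empty. Its *events* are time $0$ and the times at which its moves end.

**Definition 4.** A play *measures* a positive integer $T$ if it has events $s$ and $s+T$ for some $s$. Over all such plays, $\mathrm{time}(T)$ is the least value of $s+T$, and $\mathrm{flips}(T)$ is the least number of flips. Both are infinite if there is no such play. We write $M$ for the set of all events of all plays.

Thus $T\in M$ exactly when $\mathrm{time}(T)=T$, that is, when $T$ needs no preparation.

**Lemma 5.** By omitting flips, any play can be made to end with all hourglasses empty, without changing its events. Hence plays can be concatenated.

*Proof.* If an hourglass is non-empty at the end, leave it untouched from the last event at which it was empty. It caused none of the later events, so no delay changes. ∎

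## 4 Spare Hourglasses

We first bound what any play can do, and then show that one empty hourglass suffices to attain the bound.

**Lemma 6.** Let $A$ be the set of positive amounts in the $2n$ bulbs at an event $t_0$. Every later event lies in $t_0+\mathrm{Arf}(A)$. In particular, $M\subseteq\mathrm{Arf}(\{c_1,\dots,c_n\})$.

*Proof.* Let $S=\mathrm{Arf}(A)$, and count time from $t_0$. We show by induction that each event $t$ lies in $S$, and that all amounts at time $t$ lie in $S_t$. Flips do not change the set of amounts.

The next delay $\delta$ is an amount, so $t+\delta\in S$. Since $S_t$ is closed under addition, $S_t\subseteq S_{t+\delta}$. Each new amount is $x$, $x+\delta$ or $x-\delta$ for an old amount $x$. The first two lie in $S_t$. The third lies in $S_{t+\delta}$ because $t+x\in S$. ∎

**Lemma 7.** Suppose that at an event $t$, possibly after some flips, an hourglass is empty and the set $A$ of positive upper amounts is non-empty with $\min A\le c_1$. Then at time $t+\min A$ we can reach a state of the same kind, with $A'$ in place of $A$. Hence a single play can have every element of $t+\mathrm{Arf}(A)$, up to any given bound, as an event.

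*Proof.* Flip an empty hourglass, which we call the *recorder*. Its capacity is at least $e=\min A$, so the delay is $e$. Now flip the recorder again, so that its upper bulb holds $e$. The other running hourglasses have lost $e$, and one of them is empty. The last claim follows from Lemma 2(1). ∎

**Definition 8.** An hourglass is *spare* if its capacity lies in the Arf closure of the capacities of the others.

For example, an hourglass is spare if its capacity equals another capacity, or a sum of others.

**Theorem 9.** If some hourglass is spare, then $M=\mathrm{Arf}(\{c_1,\dots,c_n\})$ and
$$\mathrm{time}(T)=\min\{s+T: s\in M,\ s+T\in M\}.$$
This value is computable in polynomial time, even when $n$ is part of the input.

*Proof.* At time $0$, flip all hourglasses but the spare. Their capacities have minimum $c_1$ and generate the whole closure. So Lemmas 6 and 7 give both formulas. For each pair of progressions from Lemma 2(3), finding the least $s$ in the first with $s+T$ in the second amounts to solving two linear congruences in an interval. ∎

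Without a spare, the hourglasses can take turns as the recorder.

**Theorem 10.** Let $n\ge3$ and $\gcd(c_1,\dots,c_n)\mid T$. Let $k$ be least with $\gcd(c_1,\dots,c_k)\mid T$. Then
$$\max(T,c_k)\le\mathrm{time}(T)\le T+4c_k.$$
Hence $\mathrm{time}(T)$ can be approximated within a factor of 5 in polynomial time.

*Proof.* The case $k=1$ is clear, so let $k\ge2$. By Lemma 6 and (1), all events before $c_k$ are multiples of $\gcd(c_1,\dots,c_{k-1})$. This gives the lower bound.

For the upper bound, let $g=\gcd(c_1,c_2)$. Start the first two hourglasses, and apply Lemma 7 until $A=\{g\}$. One more round leaves a single non-empty hourglass. A further round, with a suitable recorder, makes it one of the first two. By Lemma 2(2), at most $c_1+c_2$ time units have passed.

Now flip hourglasses $3,\dots,k$. One of the first two is still empty, so Lemma 7 applies again. Within a further $g+c_k$ time units we have $A=\{\gcd(c_1,\dots,c_k)\}$. From then on, events recur at a spacing that divides $T$. ∎

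## 5 Two Hourglasses

Two equal hourglasses are covered by Theorem 9. In this section the capacities are $a<b$, and we put $\alpha=b-a$ and $\Lambda=ab/\alpha$.

### 5.1 Walks

**Definition 11.** A *mark* is a non-negative multiple of $a$ or of $b$. A *gap* is an interval between consecutive marks. A *walk* starts at $0$ and consists of steps and jumps. A *step* crosses a gap next to the current mark, in either direction, at unit speed. A *jump* returns to $0$ instantly. The *arrival times* are $0$ and the times at which steps end.

A gap of length $a$ joins two multiples of $a$. Every other gap is shorter and joins a multiple of $a$ to a multiple of $b$, neither being a common multiple.

An hourglass of capacity $c$ *agrees* with a point $y$ if its upper amount is congruent to $\pm y$ modulo $c$. If $c\nmid y$, its two bulbs then hold the distances from $y$ to the adjacent multiples of $c$.

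**Lemma 12.**

1. The arrival times of a walk with $k$ steps are the events of a play with at most $2k$ flips.
2. The events of a play with $F$ flips are among the arrival times of a walk of the same duration that stays in $[0,(F+1)b]$. At every moment, each non-empty hourglass agrees with the position of this walk.

*Proof.* We maintain that at each event both hourglasses agree with the current mark $p$. No hourglass is full at an event, so one whose capacity divides $p$ is empty.

(1) To make a step, flip so that each upper bulb holds the distance to the next multiple of its capacity in the desired direction. The delay is then the length of the gap. Jumps are handled by Lemma 5.

(2) After the flips of a move, an hourglass whose capacity divides $p$ is empty or full. So there is a direction in which each non-empty upper bulb holds the distance to the next multiple of its capacity. Walk in that direction until the move ends, which happens at a mark.

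If both hourglasses ran, both agree with the new mark. Otherwise both are now empty, and we jump. Each move advances the walk by at most $b$, and a move without flips ends in a jump. This gives the bound. ∎

We will repeatedly use the following observation.

> $(*)$ A jump-free part of a walk from $p_0$ to $p_k$, visiting $p_1,\dots,p_{k-1}$ in order, lasts $\sum_i|p_i-p_{i-1}|$ plus twice a non-negative integer combination of the lengths of gaps that it crosses. Conversely, we may insert any even number of extra crossings of a gap that is crossed.

**Lemma 13.** The length $d$ of a gap in $[0,B]$ satisfies $d\equiv la\pmod\alpha$ for some integer $l$ with $|l|\le B/\Lambda+d/a$.

*Proof.* If $d=a$, take $l=1$. Otherwise the gap has ends $ia$ and $jb$, and $d=\pm(ia-jb)\equiv\pm(i-j)a$. Finally, $i-j=(ia-jb)/a+jb/\Lambda$. ∎

### 5.2 Measuring Without Preparation

After dividing by the gcd, we may assume that $a$ and $b$ are coprime. If $a=1$ then $M=\mathbb N$, so let $a>1$. We run the subtractive Euclidean algorithm. A *stage* consists of two positive integers
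$$d=ia-jb,\qquad e=j'b-i'a,\qquad\text{where } ij'-i'j=1.$$
The first stage has $(i,j)=(1,0)$ and $(i',j')=(\lfloor b/a\rfloor,1)$. While $d\ne e$, we subtract the smaller from the larger, whose pair of coefficients becomes $(i+i',j+j')$. The last stage has $d=e=1$.

The *horizon* of a stage is the mark $q=\max(ia,j'b)$. The horizon of the next stage is $\max((i+i')a,(j+j')b)$.

Put $(f,c)=(d,b)$ if the stage was obtained by changing $d$, and $(f,c)=(e,a)$ otherwise. The multiples of $c$ adjacent to $q$ are then at distances $f$ and $c-f$, and $q$ is a multiple of the other capacity.

The next lemma is the usual argument behind the three-distance theorem [16].

**Lemma 14.** At each stage, $a,b\in\langle d,e\rangle$, and both $d$ and $e$ are sums of lengths of gaps in $[0,q]$. Every gap that ends before the next horizon has its length in $\langle d,e\rangle$. At the last stage, every gap does.

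*Proof.* We have $a=j'd+je$ and $b=i'd+ie$. Both $d$ and $e$ are differences of marks in $[0,q]$.

For a gap with ends $Ia$ and $Jb$, write $(I,J)=\mu(i,j)+\nu(i',j')$ with $\mu,\nu\in\mathbb Z$. These cannot both be negative. If both are positive, the gap ends at or after the next horizon. Otherwise its length is $|\mu d-\nu e|=|\mu|d+|\nu|e$. At the last stage, $\langle d,e\rangle=\mathbb N$. ∎

**Theorem 15.** For coprime capacities $1<a<b$,
$$M=\langle a,b\rangle\ \cup\bigcup_{\text{stages}}\bigl(q+\{0,f,c-f\}+\langle a,b\rangle+2\langle d,e\rangle\bigr).$$
For any two hourglasses, whether $T\in M$ can be decided in polynomial time.

*Proof.* To obtain an element of a stage's set, walk straight to $q$, and then to a mark at distance $0$, $f$ or $c-f$. Extra crossings add any element of $2\langle d,e\rangle$. Jumping and then walking to $a$ or $b$, repeatedly, adds any element of $\langle a,b\rangle$.

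Conversely, a walk that never reaches $b$ has only steps of length $a$. For any other walk, take the last stage whose horizon $q$ it reaches, and cut the walk at its jumps. By $(*)$ and Lemma 14, a piece ending at a mark $p$ has duration in $p+2\langle d,e\rangle$. If the piece visits $q$, its duration is in $q+|p-q|+2\langle d,e\rangle$. Since $p\in\langle a,b\rangle$ and $|p-q|\in\{0,f,c-f\}+\langle a,b\rangle$, the formula follows.

For the algorithm, membership in $\langle a,b\rangle$ is decided by a modular inverse. In the other sets, we may replace $\langle a,b\rangle$ by $\{0,a,b,a+b\}$.

The stages form $O(\log a)$ blocks: the first stage alone, and then the maximal runs in which the same number changes. Within a block the other number is a constant $\eta$. If $t$ indexes the stages of the block, then $f=f_0-t\eta$, and $q$ is affine in $t$. So each of the twelve elements of $q+\{0,f,c-f\}+\{0,a,b,a+b\}$ is an affine function $\lambda(t)$. We need an index $t$ of the block and an integer $0\le k\le T$ with
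$$\lambda(t)+2kf_0\equiv T\pmod{2\eta},\qquad \lambda(t)+2k(f_0-t\eta)\le T.$$
The solutions of the congruence, if any, form a coset of a rank-two lattice, computable in polynomial time. In coordinates for this coset, we must minimize a quadratic polynomial over the integer points of a rational polygon. Del Pia and Weismantel [7] show that this takes polynomial time for every quadratic polynomial with integer coefficients. ∎

### 5.3 Measuring With Preparation

**Lemma 16.** For two hourglasses, deciding whether $\mathrm{time}(T)\le B$ is in NP.

*Proof.* If the period begins at the mark $p_0$, we may walk straight there, so we require $p_0+T\le B$. Consider the part of the period before its first jump. Guess its two extreme marks $p_1,p_2$, in order of visit, and its last mark $p_3$. By $(*)$, it remains to guess a non-negative integer combination of lengths of gaps between $p_1$ and $p_2$.

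By Eisenbrand and Shmonin [8], any such combination of integers in $[1,a]$ can be rewritten using at most $2\log_2(4a)$ of them. The rest of the period is an arbitrary element of $M$, which we check by Theorem 15. ∎

For hardness we use periods between $a$ and $3a/2$, which can be measured in only a few ways.

**Lemma 17.** Let $0<U<a/2$. Suppose that some consecutive steps of a walk, possibly with jumps between them, have total length $a+U$. Then either they all have the same length, or
$$U=hd+H\alpha$$
for integers $H\ge0$, $h>-a/\alpha$ and $d>0$, where $d$ is congruent modulo $\alpha$ to the length of one of the steps.

*Proof.* Two consecutive steps of different lengths total at least $a$. Indeed, if a jump separates them, the second has length $a$. Otherwise they pass three consecutive marks, two of which are multiples of the same capacity.

Suppose that the lengths are not all equal. Choose a step $\sigma$ of the greatest length $\lambda$ that is next to a shorter step. Then $\lambda>a/2$, so the total is less than $a+\lambda$. It follows that the $h_1$ steps before $\sigma$ have a common length $d_1$, and the $h_2$ steps after it have a common length $d_2$. Neither length is $\lambda$, since $\sigma$ and its shorter neighbour already total at least $a$. Thus
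$$a+U=h_1d_1+\lambda+h_2d_2,\qquad h_1+h_2\ge1.$$

*Case $\lambda<a$.* There is no jump between the steps. The outer ends of two adjacent gaps shorter than $a$ are consecutive multiples of one capacity. So $\lambda+d_i\in\{a,b\}$ whenever $h_i>0$. Take $d=a-\lambda$ and $h=h_1+h_2-1$.

*Case $\lambda=a$.* Here $U=h_1d_1+h_2d_2$, and we may assume $h_1,h_2>0$. No jump comes directly after $\sigma$. If one comes directly before it, then $\sigma$ crosses $[0,a]$ and the next step crosses $[a,b]$. So $d_2=\alpha$, and we take $d=d_1$.

Otherwise $\sigma$ and its neighbours cross three consecutive gaps, whose outer ends are consecutive multiples of $b$. Hence $d_1+d_2=\alpha$. By symmetry let $d_1\le d_2$. Then $U=(h_1-h_2)d_1+h_2\alpha$, and $h_2\le2U/\alpha<a/\alpha$. ∎

We now give the reduction. Manders and Adleman [11] prove that it is NP-complete to decide, given $r,m,X$, whether $x^2\equiv r\pmod m$ has a solution with $0\le x\le X$.

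Apart from trivial instances, we may assume $m\nmid r$ and $1\le X\le m$. Put $w=256m$, and replace $(r,m,X)$ by $(w^2r,w^2m,wX)$. This preserves the answer, since $w^2\mid x^2$ implies $w\mid x$. After the replacement,
$$m\nmid r,\qquad w\ge512,\qquad 2\le X\le m/w,\qquad m\le w^3.$$

Let $C$ be the greatest integer with $C\le X(m-X)$ and $C\equiv-r\pmod m$. Then $0<C\le m^2/4$ and $m\nmid C$. The function $y(m-y)$ is symmetric about $m/2$, and strictly increasing up to that point. So the instance is positive exactly when
$$C=y(m-y)+Hm\quad\text{for some integers } 0\le y\le m,\ H\ge0,\tag{2}$$
and in that case we can take $1\le y\le X$. We define
$$G=20m^3,\qquad a=1+Gm+G^2m^2,\qquad b=a+G^2m,$$
$$U=1+Gm+G^2C,\qquad T=a+U.$$
Thus $\alpha=G^2m$ and $a\equiv1+Gm\pmod\alpha$, and the capacities are coprime. We also have $U<a/2$, $T\le2G^2m^2$ and $m<a/\alpha<m+1$.

**Lemma 18.** If the instance is positive, then $\mathrm{time}(T)\le2GX\Lambda$ and $\mathrm{flips}(T)\le8GX\Lambda/a$.

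*Proof.* Take a solution of (2) with $1\le y\le X$. Put $d=1+G(m-y)$ and $h=1+Gy$, so that $U=hd+H\alpha$.

Modulo $\alpha$ we have $d+(Gy-1)a\equiv G^2my\equiv0$. Write this number as $j\alpha$, where $1\le j\le Gya/\alpha$. Then $jb-d=(j+Gy-1)a$. As $d<a$, the interval $[jb-d,jb]$ is a gap, and $jb\le GX\Lambda$.

Walk straight to this gap and begin the period. Cross the gap $h$ times, jump, step to $a$, and cross $[a,b]$ exactly $H$ times. The period lasts $hd+a+H\alpha=T$.

The total time is at most $GX\Lambda+T\le2GX\Lambda$. The number of steps is at most $2GX\Lambda/a+h+1+H\le4GX\Lambda/a$. Now apply Lemma 12(1). ∎

The next lemma shows that gaps near the origin give no unintended products.

**Lemma 19.** Let $k\in\{1,2\}$. Let $d>0$ satisfy $d\equiv la\pmod\alpha$ with $|l|\le Gm/2$. Let $h\ge-m$ be an integer with
$$hd\le2G^2m^2,\qquad hd\equiv k(1+Gm)+G^2C\pmod\alpha.$$
Then $hd=k\bigl(1+Gm+G^2y(m-y)\bigr)$ for an integer $0\le y\le m$.

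*Proof.* Modulo $\alpha$, the number $a$ is invertible and $G^2Ca\equiv G^2C$. Hence $hl\equiv k+G^2C\pmod{G^2m}$. Since $m\nmid C$,
$$hl=k-G^2z\quad\text{for an integer } z\ne0.$$
So $|hl|\ge G^2/2$, which gives $|h|\ge G/m>m$, and therefore $h\ge G/m$.

From $d\equiv l(1+Gm)\pmod\alpha$ we get
$$d=l+Gm\rho\quad\text{with}\quad\rho\equiv l\pmod G.$$
As $h\rho\equiv k\pmod G$, we have $\rho\ne0$. As $d>0$ and $|l|\le Gm/2$, it follows that $\rho\ge1$ and $d\ge Gm\rho/2$. Hence $h\rho\le4Gm$ and $\rho\le4m^2$. We can therefore write
$$h\rho=k+Gs,\qquad l=\rho-Gx,\qquad 0\le s\le4m,\quad |x|\le m.$$

Expanding the identity $\rho\cdot hl=l\cdot h\rho$ gives
$$\rho s-kx=G(xs-\rho z).$$
The left side has absolute value at most $16m^3+2m<G$, so both sides vanish. Then $\rho s^2=kxs=k\rho z$, so $s^2=kz$. Since $k\in\{1,2\}$, we have $s=ky$ and $z=ky^2$ for an integer $y\ge0$. Finally,
$$hd=hl+Gm\cdot h\rho=k-kG^2y^2+Gm(k+kGy),$$
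which is the claimed value. It is positive, which forces $y\le m$. ∎

**Lemma 20.** If the instance is negative, then $\mathrm{time}(T)>Gm\Lambda/4$ and $\mathrm{flips}(T)>Gm\Lambda/(16a)$.

*Proof.* Suppose that a walk within $[0,Gm\Lambda/4]$ has two arrival times that differ by $T$. By Lemma 13, each step length is congruent modulo $\alpha$ to some $la$ with $|l|\le Gm/4+1\le Gm/2$. Lemma 17 leaves two cases.

- All steps of the period have one length $d$. Then $hd=T=2(1+Gm)+G^2(C+m^2)$ for some $h>0$. Lemma 19 with $k=2$ gives $C+m^2=2y(m-y)\le m^2/2$, which is impossible.
- We have $hd=U-H\alpha$ with $H\ge0$ and $h\ge-m$. Lemma 19 with $k=1$ gives (2), so the instance is positive.

Hence there is no such walk. By Lemma 12(2), a play that measures $T$ with $F$ flips lasts longer than $Gm\Lambda/4$, and satisfies $(F+1)b>Gm\Lambda/4$. The bound on $F$ follows from $F\ge1$ and $b\le2a$. ∎

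**Theorem 21.** For two hourglasses with coprime capacities $a<b$, deciding whether $\mathrm{time}(T)\le B$ is NP-complete. There is an $\varepsilon>0$ such that approximating either $\mathrm{time}(T)$ or $\mathrm{flips}(T)$ within a factor $b^\varepsilon$ is NP-hard.

*Proof.* Membership in NP is Lemma 16. The reduction takes deterministic polynomial time. For both objectives, the bounds in Lemmas 18 and 20 differ by a factor of at least $m/(128X)\ge w/128\ge w^{1/5}$, while $b\le1600m^8\le w^{26}$. ∎

## 6 Three Hourglasses

A third hourglass cannot act as a recorder while its own capacity is being measured. We use this to show that, unless NP = ZPP, the algorithm of Theorem 15 has no counterpart for three hourglasses. We first need a pair that reaches every time before it can produce a short delay.

**Lemma 22.** Let $K\ge8$, $a_0=2K(K+1)$ and $b_0=a_0+2K+1$. For these two capacities:

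1. every gap in $[0,(K+6)b_0]$ has length at least $K$;
2. every integer that is at least $(K+3)b_0$ lies in $M$.

*Proof.* Here $\alpha=2K+1$, $a_0=K\alpha+K$ and $\Lambda\ge Kb_0$.

(1) For a gap of length $d<K$, Lemma 13 gives $|l|<7/4+1/4$. So $d\equiv0$ or $\pm K\pmod{2K+1}$, which is impossible.

(2) The intervals $[Kb_0,(K+1)a_0]$ and $[(K+2)a_0,(K+1)b_0]$ are gaps of lengths $K$ and $K+1$. Hence $M$ contains $(K+1)b_0+\{0,b_0\}+2\langle K,K+1\rangle$. The claim follows because $b_0$ is odd, $b_0\ge2K^2$, and $\langle K,K+1\rangle$ contains all integers from $K^2$ on. ∎

**Lemma 23.** Given $R\ge1$, $g\ge3$ and $r$ coprime to $g$, we can compute in polynomial time three capacities $a<b<c$ with the following property: $c+R\in M$ if and only if $R$ has a positive divisor congruent to $\pm r$ modulo $g$.

*Proof.* Take $K=8R$ in Lemma 22, and put $a=ga_0$ and $b=gb_0$. Choose $c$ with
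$$(K+4)b\le c<(K+4)b+g,\qquad c\equiv\pm r\pmod g,\qquad g\nmid c+R.$$
One of the two signs works because $g\nmid2r$. For the first two hourglasses, every gap in $[0,c+b]$ has length at least $gK>2R$.

Suppose that $x\mid R$ and $x\equiv\pm c\pmod g$. Choose $t=c\pm x$ divisible by $g$. By Lemmas 22(2) and 5, the first two hourglasses have a play that ends at time $t$ with both empty. Run the third alongside it from time $0$.

At the earlier of the times $c$ and $t$, flip an hourglass that has just run out. At the later time, flip it again. Its upper bulb now holds $x$, and the other two hourglasses are empty. Lemma 7 gives events at spacing $x$ from then on, so $c+R\in M$.

Conversely, suppose that a play has the event $c+R$. Call the bulb of the third hourglass that starts without sand its *far* bulb. Until the far bulb first holds $c$, all events are multiples of $g$. This follows by induction, together with the same claim for the amounts, at events, in the far bulb and in the first two hourglasses. As $g\nmid c+R$, the far bulb fills by time $c+R$. Before it fills, therefore, at most $R$ time units pass without sand flowing into it.

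We claim that no such time passes. Otherwise, take the first move in which sand does not flow into the far bulb, starting at a time $t<c$. So far, the first two hourglasses have followed a play of their own. Either this move is also a move of that play, and so lasts at least $gK$, or it ends when the far bulb empties, after time $t\ge a$. Both durations exceed $R$, which proves the claim.

Hence the third hourglass runs out at time $c$, and until then the first two follow a play of their own. Let $A$ be the set of positive amounts at time $c$. If the first two hourglasses are both empty, no element of $A$ is at most $R$. Otherwise their walk is at a point $y\le c$ with $y\equiv\pm c\pmod g$. By Lemma 12(2), each element of $A$ that is at most $R$ is the distance from $y$ to a mark. Two different such elements would give two marks at most $2R$ apart, so there is at most one.

By Lemma 6, $R\in\mathrm{Arf}(A)$. By (1), such an element $x$ must therefore exist and divide $R$. It satisfies $x\equiv\pm c\equiv\pm r\pmod g$. ∎

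The hardness of finding a divisor in a residue class goes back to Adleman and Manders [1]. We give the standard argument in the form that we need.

**Theorem 24.** For three hourglasses, deciding whether $T\in M$ is NP-hard under randomized reductions that never err and run in expected polynomial time. So is computing $\mathrm{time}(T)$.

*Proof.* We reduce from Subset Sum [9], with positive weights $w_1,\dots,w_k$ and target $W$. We use the following case of a theorem of Barban, Linnik and Tshudakov [5]. For $g=3^\ell$ and $\ell\to\infty$, each invertible residue class modulo $g$ contains $(1+o(1))\,g^3/(\varphi(g)\log g^3)$ primes up to $g^3$, uniformly in the class.

Take the least $\ell$ above a suitable constant with $3^{\ell-1}>W+\sum_i w_i$. By random sampling and deterministic primality testing [2], find distinct primes $p_i\equiv4^{w_i}\pmod g$ below $g^3$. This takes expected polynomial time.

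Put $R=\prod_i p_i$ and $r=4^W\bmod g$. All positive divisors of $R$ are congruent to $1$ modulo $3$, so none is congruent to $-r$. Since $4$ has order $3^{\ell-1}$ modulo $g$, one of them is congruent to $r$ exactly when some subset of the weights sums to $W$. Now apply Lemma 23. ∎

## 7 Stopping Time

Hourglass automata can also stop an hourglass by laying it on its side [12].

**Lemma 25.** Theorems 9, 10, 15, 21 and 24 remain true if each move may stop any of the hourglasses, provided that some non-empty one runs.

*Proof.* The plays that we constructed remain valid, so we only check the restrictions on arbitrary plays. The proof of Lemma 6 already allows amounts to stay unchanged. This settles Theorems 9 and 10.

We may postpone the flips of a stopped hourglass until it next runs. With two hourglasses, the only new move is then a *pause*, in which one runs for its whole capacity while the other is stopped. A pause lasts $a$ or $b$ and leaves the walk at its mark. Pauses add only elements of $\langle a,b\rangle$ to a duration, so Theorem 15 and Lemma 16 are unaffected.

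In Lemma 20, suppose that the period contains a pause. The rest of the period lasts at most $U<a/2$, so it consists of $h\ge0$ steps of a common length $d$ (take $d=a$ if $h=0$). Thus $U=hd+H\alpha$ with $H\in\{0,1\}$, which is the second case of that proof.

In Lemma 23, a stopped third hourglass sends no sand into its far bulb, and a pause lasts longer than $R$. So the third hourglass still runs out at time $c$. Suppose that this happens during a pause. The amounts in the stopped hourglass are distances between marks, so they exceed $R$. The amounts in the running one are congruent to $\pm c$ modulo $g$ and total more than $2R$. So again at most one positive amount is at most $R$, and the proof ends as before. ∎

## 8 Conclusion and Future Work

In this paper, we showed that a spare hourglass lets a single play run through the Arf closure of the capacities, which makes the least total time easy to compute. With only two hourglasses, a play is a walk among the multiples of the capacities, and choosing where to begin the period encodes a quadratic congruence. Both objectives named in [12] are then NP-hard even to approximate. Any third hourglass brings the least total time within reach of a constant-factor approximation, but computing it exactly remains hard under randomized reductions.

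For three hourglasses, we have not proved membership in NP or hardness under deterministic reductions. We also leave open the complexity of minimizing flips when a spare is available.
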